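\documentclass{siamltex}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\Os}{O^{*}}
\newcommand{\Pone}{\mathfrak{P}_1}
\newcommand{\Ptwo}{\mathfrak{P}_2}
\newcommand{\Ends}{\textnormal{\textsf{Ends}}}
\newcommand{\Compare}{\textnormal{\textsf{Compare}}}
\newcommand{\Optimize}{\textnormal{\textsf{Optimize}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Jac}{Jac}

\title{Exact Polynomial Optimization over an Arbitrary Real Algebraic Set in Essentially Optimal Bit Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f,f_1,\dots,f_s$ be integer polynomials of degree at most $D$ in $n$ variables, and let $f^\star$ be the infimum of $f$ on the real zero set of $f_1,\dots,f_s$. We give a probabilistic algorithm that decides whether $f^\star$ is finite, computes a polynomial vanishing at $f^\star$ and an isolating interval, decides whether $f^\star$ is reached and, if so, returns a minimizer. No assumption is made on the input.

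Up to a factor polynomial in the size of the input, the algorithm performs $\delta^2$ \emph{bit} operations, where $\delta\le(2D-1)^n$ is a B\'ezout bound. This is essentially the cost of writing the answer: we construct instances whose output has a matching size. The earlier bounds known to us are at least cubic, already for generic inputs.

The problem is reduced to the real branches at infinity of one smooth curve. A parametrization of this curve may have $\delta^3$ bits. We reach its branches by analytic continuation from a few well-chosen points, and a height bound shows that only few of these paths need a high precision.
\end{abstract}

\section{Introduction}

Let $f$ and $\bF=(f_1,\dots,f_s)$ be polynomials in $\Z[X_1,\dots,X_n]$ of degree at most $D$, with $D\ge2$, and let $V\subset\C^n$ be the zero set of $\bF$. We study the cost of computing
\[f^\star=\inf_{x\in V\cap\R^n}f(x)\in\R\cup\{\pm\infty\}\]
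exactly. A real algebraic number is represented by the list of coefficients of a non-zero polynomial vanishing at it, together with an isolating interval. The set $V$ may be singular, there may be infinitely many critical points, and $f^\star$ need not be reached.

\paragraph*{Motivation and prior work}
Quantifier elimination solves this problem in $D^{O(n)}$ operations \cite[Chapter 14]{BPR}, with an unspecified constant in the exponent. Much work has been devoted to this constant. Greuet and Safey El Din \cite{GS} treat infima that are not reached, when $\langle\bF\rangle$ is radical and $V$ is equidimensional with finitely many singular points. For a reduced regular sequence evaluated in $L$ steps, their algorithm uses $\widetilde O\big(L(\sqrt[3]{2}(s+1)D)^{3(n+2)}\big)$ operations in $\Q$. Jeronimo and Perrucci \cite{JP} need no regularity, but the set of minimizers must have a compact connected component. Their cost is cubic in a B\'ezout bound for each set of active constraints. Estimates in terms of intrinsic degrees are given in \cite{BGHS}, and bounds on $f^\star$ under genericity assumptions in \cite{ET}.

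The costs in \cite{GS,JP} count operations on rational numbers, whose length is itself exponential in $n$. In the bit model, Safey El Din and Schost \cite{SS} compute a parametrization of the \emph{non-singular} solutions of a square system in time quadratic in its B\'ezout bound; see also \cite{GLS,HL}. This gives the critical points of a generic instance. Locating the real ones has a cubic cost in \cite{SS}. For the related problem of sampling the complement of a smooth hypersurface, the recent bounds of \cite{BGS} are cubic or quartic, depending on the output.

These cubic costs have natural causes. Degenerate instances are handled through a curve of deformed critical points. If this curve has degree and height about $\delta$, a parametrization has $\delta^2$ coefficients of $\delta$ bits. Isolating the real roots of a polynomial of degree and height $\delta$ by the standard algorithms also costs $\delta^3$. Finally, each root may require an emptiness test. The output, on the other hand, has only about $\delta^2$ bits. We show that the whole problem can be solved at that cost.

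\paragraph*{Main results}
We say that a family of polynomials has \emph{size} $(L,\sigma)$ if it has at most $\sigma$ members and variables, and is given by a straight-line program of length $L$ and depth at most $\sigma$, all of whose intermediate results are integer polynomials of degree and height at most $\sigma$. For input given by lists of terms with coefficients of $\tau$ bits, one can take $\sigma=O(n+s+D+\tau)$, and $L$ is $O(D)$ times the number of terms. We assume $D\le\sigma$. The notation $\Os$ omits factors polynomial in $\sigma$. Let
\[\delta=\min\left\{(2D-1)^n,\ \binom{n+s}{s}D^s(D-1)^{n-s}\right\}.\]

\begin{theorem}\label{thm:main}
There is a probabilistic algorithm that takes as input any $f,\bF$ of size $(L,\sigma)$, performs $\Os(L\delta^2)$ bit operations and, with probability at least $1-2^{-\sigma}$,
\begin{enumerate}
\item decides whether $V\cap\R^n$ is empty and whether $f^\star=-\infty$;
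\item otherwise, returns an exact representation of $f^\star$ and decides whether it is reached;
\item if it is reached, returns exact representations of the coordinates of a minimizer.
\end{enumerate}
\end{theorem}

Thus the cost is $\Os(L(D-1)^{2n})$ for a fixed number of constraints, and $\Os(L\,9^n)$ for any number of quadrics. Neither of these exponentials can be improved.

\begin{theorem}\label{thm:lower}
Let $D$ be even.
\begin{enumerate}
\item If $D\ge4$, there is for every $n$ an unconstrained instance of height $O(n\log D)$ for which every exact representation of $f^\star$ has at least $(D-1)^{2n}/4$ bits.
\item For fixed $D\ge2$ and $0<\varepsilon<1$, and all large $n$, there is an instance with $s\le n$ and height $n^{O(1)}$ for which every exact representation of $f^\star$ has at least $(2D-1-\varepsilon)^{2n}$ bits.
\end{enumerate}
\end{theorem}

These lower bounds concern the output format, which is that of \cite{GS}. They say nothing about the decision problems alone. We have not optimized the factor polynomial in $\sigma$, and we do not report on an implementation.

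The proof of Theorem \ref{thm:main} has two independent parts. First, we show that the existence of a feasible point with $f\le v$ is decided by a signed count of non-singular solutions of one square system. When $v$ varies, these solutions describe a smooth curve. Its real branches at infinity give $f^\star$ and a minimizer.

Second, we compute the branches at infinity of any such curve in quadratic time (Theorem \ref{thm:ends}). We project the curve to a line. By the arithmetic B\'ezout inequality, about $\delta/\Lambda$ critical values at most have modulus above $e^\Lambda$. So a path can be followed through that scale in $\delta/\Lambda$ steps, each of cost $\Lambda^2$. We prove that $\delta/\Lambda$ paths are enough at that scale. The product of these three numbers is $\delta^2$.

Several ingredients are classical. Deformations combined with a distance function come from the critical point method \cite{BPR,RRS}. Counting real branches by a topological degree goes back to \cite{FAS,Sz}. Newton iteration on power series is from \cite{KT}, and the recovery of a Puiseux expansion from regular points is the idea of the power series endgame \cite{MSW}. Our amortized separation estimates are in the spirit of \cite{EMT}.

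\paragraph*{Plan of the paper}
Section \ref{sec:not} contains definitions and the results we quote. The algorithm is given in Section \ref{sec:algo} and proved correct in Section \ref{sec:correct}, under genericity properties that are established in Section \ref{sec:generic}. Its subroutines are constructed and analyzed in Section \ref{sec:cost}. Section \ref{sec:lower} proves Theorem \ref{thm:lower}.

\section{Notations and Basic Definitions}\label{sec:not}

\subsection{Standard notions}

We write $\|\cdot\|$ for the maximum norm and its operator norm, $|x|^2$ for the sum of the squares of the coordinates of a vector, and $\|\cdot\|_1$ for the sum of the moduli of the coefficients of a polynomial. Logarithms are natural and $\log^+=\max(\log,0)$. The height of an integer polynomial is the logarithm of the largest modulus of its coefficients. Standard facts on semi-algebraic sets can be found in \cite{BCR}, and fast arithmetic in \cite{GG}.

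An event has \emph{high probability} if, for any fixed $k$, its failure probability can be made less than $2^{-\sigma^k}$ at the price of a factor $\Os(1)$. All degrees and precisions below are at most $e^{\Os(1)}$, so their logarithms are absorbed by $\Os$. Taking partial derivatives or a Jacobian determinant of polynomials of size $(L,\sigma)$ gives polynomials of size $(\Os(L),\Os(1))$.

\paragraph{B\'ezout bounds}
Consider $M$ polynomials in $N\ge M$ variables, split into a bounded number of blocks of sizes $N_j$. Let $d_{ij}$, with $1\le d_{ij}\le\Os(1)$, bound the degree of the $i$-th polynomial in the $j$-th block. The \emph{B\'ezout bound} $B$ is the sum of the coefficients of
\[\prod_{i=1}^M\sum_jd_{ij}\vartheta_j\quad\text{modulo}\quad\langle\vartheta_1^{N_1+1},\vartheta_2^{N_2+1},\dots\rangle.\]
Since $d_{ij}\ge1$, omitting a factor does not increase this sum. Hence adding one equation of degree $\Os(1)$, possibly with a new variable in a block of its own, multiplies $B$ by $\Os(1)$.

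\paragraph{Rounding errors}
Suppose that a straight-line program of depth $\Os(1)$ is evaluated on series truncated at order $K$, or on Laurent polynomials with exponents in $[-K,K]$. Suppose that all exact intermediate values have $\|\cdot\|_1\le e^\lambda$, with $\lambda\ge1$. Each level of the program multiplies the errors by $O(e^\lambda)$. So the result is obtained with $b$ correct bits after the point at a cost of $\Os(K(\lambda+b))$ per operation.

\paragraph{Newton iteration}
Let $\bG$ be a square system of size $(L,\sigma)$, and suppose that $\|Y\|$ and $\|\Jac\bG(Y)^{-1}\|$ are at most $e^\lambda$. Kantorovich's theorem gives a radius $\varrho=e^{-\Os(\lambda)}$ with the following properties.
\begin{itemize}
\item The map $\bG$ is injective on the ball of center $Y$ and radius $\varrho$.
\item Each $g$ with $\|g-\bG(Y)\|\le\varrho^2$ has a preimage within $2e^\lambda\|g-\bG(Y)\|$ of $Y$.
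\item From any point of the ball, Newton's iteration gives $b$ bits of this preimage in $\Os(L(\lambda+b))$ bit operations.
\end{itemize}
We say that $Y$ is \emph{known} if we have a point of this ball and can approximate $\bG(Y)$ to the precision in use.

\subsection{Definitions}

\paragraph{The curve of a parametric system}
Let $\bH$ be a system of $N$ polynomials in variables $W=(W_1,\dots,W_N)$ and $v$, of size $(L,\sigma)$ and B\'ezout bound $B$. Let $J=\det(\partial\bH/\partial W)$, let $w$ be a new variable, and set
\[Y=(W,v,w),\qquad\bE=(\bH,\ wvJ-1),\qquad\Gamma=\{\bE=0\}\subset\C^{N+2}.\]
On $\Gamma$, the Jacobian determinant of $\bE$ with respect to $(W,w)$ is $vJ^2=1/(vw^2)$. So $\Gamma$ is a smooth curve, and $v$ is a local coordinate that does not vanish on it.

The \emph{ends} of $\Gamma$ are the points added in its smooth compactification. The \emph{half-branches} of a real curve are its connected components outside a large ball. We write $Y_i(\beta)$ and $Y_i(\gamma)$ for the limit of a coordinate at an end $\beta$ and along a half-branch $\gamma$.

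Given a linear form $\varphi$ in $Y$, we call its critical points on $\Gamma$ \emph{folds}. With $\bG=(\bE,\varphi)$, we have on $\Gamma$
\begin{equation}\label{eq:det}
\frac{d\varphi}{dv}=\pm\,vw^2\det\Jac\bG.
\end{equation}
Let $\Delta=\Os(B)$ bound the degree of $\Gamma$ and the degree of the function $d\varphi/dv$ on it, and let $\eta=1/(16\Delta)$.

\paragraph{Penalty curves}
We now attach such a system to the optimization problem. With $x=(x_0,\dots,x_n)$, set
\[f_0=f+x_0^2-v,\qquad P_v=f_0^2+f_1^2+\dots+f_s^2,\qquad Z_v=\{x\in\R^{n+1}\mid P_v(x)=0\}.\]
Then $Z_v\ne\emptyset$ if and only if $f\le v$ at some point of $V\cap\R^n$. Given $a\in\Z^{n+1}$ and an integer $c>0$, let $C_v$ be the real set defined by
\begin{equation}\label{eq:C}
\nabla_xP_v+2z(x-a)=0,\qquad zt^2=1,\qquad t^2P_v+y^2=c.
\end{equation}
If $\delta=(2D-1)^n$, let $\bC$ be this system and $W=(x,z,t,y)$. Otherwise we add to $W$ variables $\ell_0,\dots,\ell_s$ with the equations $\ell_i=f_i$, and we write the first equation as $\sum\ell_i\nabla_xf_i+z(x-a)=0$. This replaces $C_v$ by a graph over it.

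For a polynomial $g$, let $\Xi g=\det\big(\partial(\bC,g)/\partial W\big)$. The vector field $\Xi$ is tangent to $C_v$. Given an integer point $a'$, we put
\begin{equation}\label{eq:H}
\rho=|W-a'|^2,\qquad\bH=(\bC,\ \Xi\rho),\qquad\text{so that}\quad J=\Xi(\Xi\rho).
\end{equation}

\subsection{Some useful properties}\label{sec:quoted}
We rely on three published results.

\paragraph{Heights}
D'Andrea, Krick and Sombra \cite[Section 2]{DKS} attach to each effective cycle over $\Q$ in a product of projective spaces a class in $\R[\zeta,\vartheta_1,\dots]/\langle\zeta^2,\vartheta_1^{N_1+1},\dots\rangle$. It has non-negative coefficients and is additive; see also \cite[Sections 2.2 and 6]{SS}. We use the following properties.
\begin{itemize}
\item The class of the components of codimension $M$ of the zero set of $M$ integer polynomials $g_i$ is coefficientwise at most $\prod_i(\zeta\log\|g_i\|_1+\sum_jd_{ij}\vartheta_j)$.
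\item The coefficients of the direct image under a projection onto some of the factors are bounded by those of the cycle.
\item The coefficients of a divisor are the partial degrees and the logarithmic Mahler measure of its primitive equation.
\end{itemize}

\paragraph{Non-singular solutions}
Consider a square system of size $(L,\sigma)$ and B\'ezout bound $B$. A parametrization of its non-singular solutions $\xi$ consists of a separating linear form $\ell$, the polynomial $q=\prod(T-\ell(\xi))$, and polynomials $q_i$ of smaller degree with $\xi_i=(q_i/q')(\ell(\xi))$. One can be computed with high probability in $\Os(LB^2)$ bit operations \cite[Theorem 1]{SS}. For every separating $\ell$ of height $\Os(1)$, its degree is at most $B$ and its height, denominators included, is $\Os(B)$ \cite[Propositions 3 and 4]{SS}.

We may prescribe $\ell$ at the same cost. Indeed, one reduces modulo a random prime of $\Os(1)$ bits, changes the primitive element there, and lifts back by Newton--Hensel iteration \cite{GLS}.

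\paragraph{Univariate polynomials}
Let $p$ be monic of degree $d$, with roots in the closed unit disk. For $b\ge d$, one can compute $z_1,\dots,z_d$ with $\|p-\prod(T-z_j)\|_1\le2^{-b}$ in $\widetilde O(db)$ bit operations \cite{Pan}. A polynomial of degree $d$ with coefficients at most $2^b$ can be evaluated within $2^{-b}$ at $O(d)$ points of that disk in the same time \cite{Ki,KS}.

\subsection{Genericity properties}
For the system \eqref{eq:H}, call a value $v$ \emph{regular} if $\partial\bC/\partial W$ has full rank at all complex solutions of $\bC$. Call it \emph{good} if, in addition, $J\ne0$ at all complex solutions of $\bH$. We consider two properties, the second one for an arbitrary $\bH$.
\begin{itemize}
\item $\Pone$: all but finitely many $v$ are good, and $f^\star$ is regular if it is finite.
\item $\Ptwo$: on each component of $\Gamma$, and for each coordinate $Y_i$ that is not identically zero on it,
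\begin{itemize}
\item[(a)] $\varphi/Y_i$ does not tend to $0$ at any end;
\item[(b)] a point where $Y_i\ne0$ and $|\varphi|\le\eta|Y_i|$ is not a fold, and $|dY_i/d\varphi|\le1/\eta$ there;
\item[(c)] $|d^2\varphi/dv^2|\ge\eta/|v|$ at every fold.
\end{itemize}
\end{itemize}
Property $\Ptwo$ is preserved when $\Delta$ is increased.

\begin{theorem}\label{thm:generic}
Let $c$, the coordinates of $a,a'$ and the coefficients of $\varphi$ be random positive integers with a sufficiently large number $\Os(1)$ of bits. Then $\Pone$ and $\Ptwo$ hold with high probability.
\end{theorem}

\section{Algorithm}\label{sec:algo}

\subsection{Outline}
For $v\in\R$, let $\chi(v)$ be the sum of $\sign J$ over the real points of $\Gamma$ with this value of $v$. We prove in Section \ref{sec:correct} that, with finitely many exceptions, $\chi(v)=2$ for $v<f^\star$ and $\chi(v)>2$ for $v>f^\star$.

The function $\chi$ can be read at infinity. Since $v$ is a local coordinate, each connected component of the real curve is an open arc on which $v$ is monotone. It has two half-branches, and $J$ has a constant sign on it. Set $\epsilon_\gamma=\sign J$ if $v$ decreases towards infinity along the half-branch $\gamma$, and $\epsilon_\gamma=-\sign J$ otherwise. When $v$ is none of the limits $v(\gamma)\in[-\infty,+\infty]$, we get
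\begin{equation}\label{eq:chi}
\chi(v)=\sum_{v(\gamma)<v}\epsilon_\gamma.
\end{equation}
So $f^\star$ is found by binary search among these limits.

\subsection{Subroutines}
The following two routines apply to any system $\bH$ as in Section \ref{sec:not}.

\subsubsection*{\Ends}
For each coordinate $Y_i$, this routine returns a non-zero $A_i\in\Z[T]$ whose roots are the finite limits $Y_i(\beta)$. It also returns the list of the real half-branches $\gamma$ of $\Gamma$. For each of them it gives $\sign J$, the direction of variation of $v$, and the set of coordinates that remain bounded.

\subsubsection*{\Compare}
This routine uses the data computed by \Ends. It takes a half-branch $\gamma$ and a coordinate $Y_i$ that is bounded on it. It returns an interval isolating $Y_i(\gamma)$ among the roots of $A_i$, and the sign of $Y_i(\gamma')-Y_i(\gamma)$ for every half-branch $\gamma'$ on which $Y_i$ is bounded.

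\begin{theorem}\label{thm:ends}
For $\bH$ of size $(L,\sigma)$ and B\'ezout bound $B$, the routine \Ends{} and each call to \Compare{} can be performed with high probability in $\Os(LB^2)$ bit operations.
\end{theorem}

\subsection{Main Algorithm}\mbox{}

\medskip\hrule\smallskip
\noindent$\Optimize(f,\bF)$
\begin{enumerate}
\item Draw $a,c,a'$, build the system \eqref{eq:H}, and call \Ends.
\item If $\sum_{v(\gamma)=-\infty}\epsilon_\gamma>2$, return $-\infty$.
\item Let $S$ be the set of half-branches on which $v$ is bounded. While $S\ne\emptyset$:
\begin{itemize}
\item draw $\gamma\in S$ uniformly and call $\Compare(\gamma,v)$;
\item if $\sum_{v(\gamma')\le v(\gamma)}\epsilon_{\gamma'}>2$, where $\gamma'$ ranges over all half-branches, set $\gamma^\star\leftarrow\gamma$ and remove from $S$ all $\gamma'$ with $v(\gamma')\ge v(\gamma)$;
\item otherwise, remove from $S$ all $\gamma'$ with $v(\gamma')\le v(\gamma)$.
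\end{itemize}
\item If $\gamma^\star$ was never set, return $+\infty$. Otherwise output $f^\star=v(\gamma^\star)$.
\item Look for a half-branch $\gamma$ with $v(\gamma)=f^\star$ on which $x$ is bounded and $t$ is not. If there is one, return $(x_1(\gamma),\dots,x_n(\gamma))$, using \Compare. Otherwise return ``not reached''.
\end{enumerate}
\smallskip\hrule

\section{Proof of correctness}\label{sec:correct}
In this section we assume Theorems \ref{thm:generic} and \ref{thm:ends}, and that $\Pone$ holds.

\subsection{The infimum}
Let $\kappa=t^2P_v+|x-a|^2$. On $C_v$, equations \eqref{eq:C} give $\nabla_x\kappa=0$ and $0\le t^2P_v\le c$. Hence, along $C_v$,
\begin{equation}\label{eq:kappa}
d\kappa=2t^2P_v\,d\log|t|,\qquad|d\kappa|\le2c\,\big|d\log|t|\big|.
\end{equation}
We will use twice that a univariate semi-algebraic function with logarithmic growth is bounded, as its Puiseux expansion shows.

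\begin{lemma}\label{lem:branches}
Let $v\in\R$ be regular. Then $C_v$ has exactly four half-branches with $t\to0$, and $|t|\to\infty$ on all the others. There are others if and only if $Z_v\ne\emptyset$.
\end{lemma}
\begin{proof}
Along a half-branch, $t$ is eventually monotone. If it has a finite non-zero limit, then $\kappa$ is bounded by \eqref{eq:kappa}. Otherwise $\kappa$ is a semi-algebraic function of $t$ with logarithmic growth, and it is again bounded. So $x$ is bounded, and so is $y$. Since the half-branch is unbounded, $t\to0$ or $|t|\to\infty$.

If $t\to0$, then $x=a-\frac12t^2\nabla_xP_v$ tends to $a$ and $y$ tends to $\pm\sqrt c$. The implicit function theorem gives one half-branch for each choice of the signs of $t$ and $y$. If $|t|\to\infty$, then $P_v\le c/t^2$, so $x$ tends to a point of $Z_v$.

Conversely, suppose that $Z_v\neq\emptyset$, and let $d$ be its Euclidean distance to $a$. Let $x(t)$ minimize $\kappa$ over $\R^{n+1}$. Then $t^2P_v(x(t))\le d^2-|x(t)-a|^2$. So $x(t)$ is bounded, and its limit points as $t\to+\infty$ lie in $Z_v$. The right-hand side therefore tends to $0$. Hence $x(t)$ lifts to a point of $C_v$ for all large $t$.
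\end{proof}

\begin{proposition}\label{prop:chi}
Let $v\ne0$ be real and good. Then $\chi(v)=2$ if $Z_v=\emptyset$, and $\chi(v)>2$ otherwise.
\end{proposition}
\begin{proof}
The set $C_v$ is a closed smooth curve on which $\Xi$ does not vanish. The real points of $\Gamma$ above $v$ correspond to the critical points of the proper function $\rho$ on $C_v$. By \eqref{eq:H}, $J$ is positive at local minima and negative at local maxima. Thus a compact component contributes $0$ to $\chi(v)$, and a non-compact one contributes $1$. So $2\chi(v)$ is the number of half-branches of $C_v$, and Lemma \ref{lem:branches} applies.
\end{proof}

With \eqref{eq:chi}, this shows that a finite $f^\star$ is one of the $v(\gamma)$, and that Steps 2--4 are correct.

\subsection{Minimizers}
The next statement justifies Step 5.

\begin{proposition}\label{prop:reach}
Assume that $f^\star$ is finite. It is reached if and only if $\Gamma$ has a real half-branch $\gamma$ with $v(\gamma)=f^\star$ on which $x$ is bounded and $t$ is not. For any such $\gamma$, the point $(x_1(\gamma),\dots,x_n(\gamma))$ is a minimizer.
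\end{proposition}
\begin{proof}
Along such a half-branch, $P_v\le c/t^2$ tends to $0$. So $x(\gamma)\in Z_{f^\star}$, which gives a minimizer.

Conversely, assume that $Z_{f^\star}\ne\emptyset$. By Lemma \ref{lem:branches}, $C_{f^\star}$ has a half-branch with $t\to+\infty$. For some $t_0>0$, its part with $t\ge t_0$ is a graph over $t$ on which $dt\ne0$. Let $p$ be its point with $t=t_0$. Since $f^\star$ is regular, the implicit function theorem gives, for $v$ close to $f^\star$, a unique point $p_v\in C_v$ close to $p$ with $t=t_0$.

For $v<f^\star$ close to $f^\star$, let $K_v$ be the connected component of $p_v$ in $C_v\cap\{t\ge t_0\}$. It is compact by Lemma \ref{lem:branches}, because $Z_v=\emptyset$. Let $t_{\max}(v)$ and $\kappa_{\max}(v)$ be the maxima of $t$ and $\kappa$ on $K_v$. By Hardt's triviality theorem, they are semi-algebraic functions of $v$ on a small interval to the left of $f^\star$. Every compact piece of the graph above persists for $v$ close to $f^\star$, so $t_{\max}(v)\to\infty$.

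The set $K_v$ is a union of arcs on which $t$ is monotone, and their number is bounded independently of $v$. Integrating \eqref{eq:kappa} from $p_v$ gives
\[\kappa_{\max}(v)=O\big(\log t_{\max}(v)\big)=O\big(\log(1/(f^\star-v))\big).\]
So $\kappa_{\max}$ is bounded, and all coordinates but $t$ are bounded on $K_v$ uniformly in $v$.

It follows that $\rho$ reaches its maximum on $K_v$ at a point whose coordinate $t$ tends to infinity as $v\to f^\star$. In particular $t>t_0$, so this point is critical for $\rho$ on $C_v$. For good $v\ne0$, it lifts to a real point of $\Gamma$. We obtain a sequence of real points of $\Gamma$ with $v\to f^\star$, $t\to\infty$ and $x$ bounded. Infinitely many of them lie on one half-branch, which has the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

\begin{proposition}
Property $\Pone$ holds with high probability.
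\end{proposition}
\begin{proof}
By Sard's theorem and B\'ezout's inequality, the critical values of a polynomial map on a smooth complex variety lie in a hypersurface of degree $e^{\Os(1)}$, provided that all degrees and numbers of variables are $\Os(1)$. A random integer point avoids it with high probability, by the Schwartz--Zippel lemma.

Fix a transcendental number $v_0$. We apply this to the maps
\[(x,t,y)\mapsto\big(x+\tfrac12t^2\nabla_xP_v,\ t^2P_v+y^2\big)\]
for $v=v_0$ and, if it is finite, $v=f^\star$. These maps do not depend on $(a,c)$, and \eqref{eq:C} describes the part $t\ne0$ of their fiber at $(a,c)$. So both values are regular with high probability.

Next, apply it to the map $(W,u)\mapsto W+(\partial\bC/\partial W)^Tu$, where $W$ ranges over the complex solutions of $\bC$ at $v_0$. If $a'$ is not a critical value, all critical points of $\rho$ on this curve are non-degenerate, so $v_0$ is good. The good values form a subset of $\C$ that is constructible over $\Q$. As it contains a transcendental number, its complement is finite.
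\end{proof}

For $\Ptwo$ we need a classical inequality \cite[Chapter 5]{Hay}. If $h$ is holomorphic in the unit disk, has no zero there, and takes each value at most $p$ times, then $|h'(0)|\le4p|h(0)|$.

\begin{proposition}
Property $\Ptwo$ holds with high probability.
\end{proposition}
\begin{proof}
Let $(g,h)$ be one of the pairs $(\varphi/Y_i,\,Y_i)$ or $(d\varphi/dv,\,v)$, considered on the components where $h\not\equiv0$. The \emph{special values} of $g$ are its critical values and its values at the ends and at the zeros of $h$. They include its value on any component where it is constant. Both functions have degree at most $\Delta$, and the genera of the components add up to at most $\Delta^2$. By the Riemann--Hurwitz formula, there are $O(\Delta^2)$ special values.

Adding an integer to the coefficient of $h$ in $\varphi$ adds the same integer to $g$. So, with high probability, all special values have modulus at least $1$. This proves (a).

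Moreover, $\{|g|<1\}$ is then a disjoint union of disks in $\Gamma$, on which $g$ is a coordinate and $h$ has no zero. On each of them, $h$ is constant or takes each value at most $\Delta$ times. The inequality above gives
\[|dh/dg|\le8\Delta|h|\qquad\text{wherever }|g|\le1/2.\]
For the second pair, at $g=0$, this implies (c). For the first pair we have $\varphi=gY_i$. If $|g|\le\eta$, then $|d\varphi/dg|\ge|Y_i|-8\Delta\eta|Y_i|=|Y_i|/2$. So $d\varphi\ne0$ and $|dY_i/d\varphi|\le16\Delta$, which is (b).
\end{proof}

\section{Complexity analysis}\label{sec:cost}
We now prove Theorem \ref{thm:ends}. Until Section \ref{sec:total}, $\bH$ is arbitrary, and $\varphi$ is a random form that satisfies $\Ptwo$. The letters used for the penalty curves are free again.

\subsection{Degree and height bounds}
By $\Ptwo$(a), the map $\varphi\colon\Gamma\to\C$ is finite. Let $r_\beta$ be the order of its pole at the end $\beta$. By (b), applied to $v$, its zeros are non-singular solutions of $\bG$, and there are $\sum r_\beta\le\Delta$ of them. By (c) and \eqref{eq:det}, the folds are non-singular solutions of $(\bE,\det\Jac\bG)$. Both systems have B\'ezout bound $\Os(B)$.

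\begin{proposition}\label{prop:height}
\begin{enumerate}
\item The non-singular solutions $\xi$ of a square system of size $(L,\sigma)$ and B\'ezout bound $B$ satisfy $\sum_\xi\log^+\|\xi\|=\Os(B)$.
\item For each coordinate $Y_i$ on $\Gamma$, the polynomial $\prod_{\varphi(Y)=U}(T-Y_i)$ has a non-zero constant multiple $Q_i\in\Z[U,T]$ of degree and height $\Os(B)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the second assertion, add the equations $U=\varphi$ and $T=Y_i$, with two new factors $\mathbb P^1$. The coefficients of the class of the resulting curve are $\Os(B)$, by Section \ref{sec:quoted} and the remark on omitted factors. Its direct image in $\mathbb P^1\times\mathbb P^1$ is the divisor of $Q_i$. So the degree and the logarithmic Mahler measure of $Q_i$ are $\Os(B)$, and so is its height.

With the equation $T=Y_i$ alone, the same argument bounds the logarithmic Mahler measure of $\prod_\xi(T-\xi_i)$. This gives the first assertion.
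\end{proof}

We increase $\Delta$, keeping $\Delta=\Os(B)$, so that there are at most $\Delta$ folds and
\begin{equation}\label{eq:budget}
\sum_{\xi\text{ fold}}\log^+|\varphi(\xi)|\le\Delta,\qquad\|Q_i\|_1\le e^\Delta.
\end{equation}
We also fix $\mu=\Os(1)$, large enough for the estimates below. In particular $\mu\ge8\log(16\Delta)$. We may assume that $\mu\le\Delta$ and that both are powers of two.

\subsection{Approximation of non-singular solutions}

\begin{proposition}\label{prop:solve}
The non-singular solutions of a square system of size $(L,\sigma)$ and B\'ezout bound $B$ can be approximated within $e^{-b}$, with high probability, in $\Os(LB^2+Bb)$ bit operations.
\end{proposition}
\begin{proof}
Let $j$ be the Jacobian determinant, and let $\lambda_\xi=1+\log^+\|\xi\|+\log^+|1/j(\xi)|$. Proposition \ref{prop:height}, applied after adding the coordinate $1/j$, gives $\sum\lambda_\xi=\Os(B)$. By local injectivity, $\xi$ is at distance at least $e^{-\Os(\lambda_\xi)}$ from the other solutions.

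Add a coordinate equal to $1$, and draw a linear form $\ell$ with coefficients of $\Os(1)$ bits. With high probability, $|\ell(\xi)|\ge1$ and $|\ell(\xi)-\ell(\xi')|\ge\|\xi-\xi'\|$ for all $\xi,\xi'$. Indeed, once the other coefficients are fixed, each condition excludes at most two values of a suitable coefficient. The numbers $z_\xi=1/\ell(\xi)$ lie in the unit disk. Distinguishing whether $|\ell(\xi')|\le2|\ell(\xi)|$ or not, we get $|z_\xi-z_{\xi'}|\ge e^{-\Os(\lambda_\xi)}$ for all $\xi'\ne\xi$.

Let $p=\prod(T-z_\xi)$. Let $z\in\C$, and let $z_{\xi'}$ be the root nearest to $z$. Then $|z-z_\xi|\ge\frac12|z_\xi-z_{\xi'}|$ for all $\xi$, and therefore
\[|p(z)|\ge e^{-\Os(B)}|z-z_{\xi'}|,\qquad|p'(z_{\xi'})|\ge e^{-\Os(B)}.\]
We compute the parametrization associated with $\ell$. Up to a constant, $p$ is the reverse of $q$. By the first inequality and Rouch\'e's theorem, an approximate factorization with $b'+\Os(B)$ bits gives every root with $b'$ bits. Each coordinate $\xi_i$ has the form $p_i(z_\xi)/(z_\xi p'(z_\xi))$, where $p_i$ is a constant multiple of the reverse of $q_i$ and has height $\Os(B)$. The denominator has modulus at least $e^{-\Os(B)}$. We conclude by multipoint evaluation, with $b'=O(b)+\Os(B)$.
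\end{proof}

Hence all zeros of $\varphi$, all folds and all critical values can be computed with $\Os(\Delta)$ bits in time $\Os(L\Delta^2)$.

\subsection{Geometry of the ends}

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item If a path in $\Gamma$ joins $Y'$ to $Y$ and its image by $\varphi$ has length $l$, then $\|Y\|\le\|Y'\|+(|\varphi(Y')|+2l)/\eta$.
\item Every fold $\xi$ satisfies $e^{-\mu}\le\eta\|\xi\|\le|\varphi(\xi)|$.
\item For each end $\beta$ there is $R_\beta>0$ with the following properties. The component $U_\beta$ of $\{|\varphi|>R_\beta\}$ adjacent to $\beta$ is a punctured disk, with a coordinate $u$ such that $\varphi=u^{-r_\beta}$. Its boundary contains a fold, and $\|Y\|\le e^\mu|\varphi(Y)|$ on $U_\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the last point of the path where $\eta|Y_i|\le|\varphi|$, or its origin if there is none. At this point, $|Y_i|\le\|Y'\|+(|\varphi(Y')|+l)/\eta$. Afterwards $Y_i$ varies by at most $l/\eta$, by $\Ptwo$(b). This proves the first assertion. The second follows from $\Ptwo$(b), since $wvJ=1$ forces $\|Y\|\ge e^{-\Os(1)}$ on $\Gamma$.

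Every component of $\Gamma$ contains a fold. Otherwise $\varphi$ would map it isomorphically onto $\C$, and $v$ would be a non-constant polynomial without zeros. Let $R_\beta$ be the infimum of the $R$ for which the component of $\{|\varphi|>R\}$ adjacent to $\beta$ contains no fold. It is positive, because $\beta$ can be joined to a fold by a path that avoids the zeros of $\varphi$. The set $U_\beta$ contains no fold, so it is a connected unramified covering of $\{|\varphi|>R_\beta\}$. This gives $u$. If its boundary contained no fold, $R_\beta$ could be decreased.

Any $Y\in U_\beta$ is joined to that fold by a radial path followed by a circular one, with $l\le(1+2\pi r_\beta)|\varphi(Y)|$. The last bound then follows from the first two assertions.
\end{proof}

By \eqref{eq:det} and Cramer's rule, at a point of $\Gamma$ we have
\begin{equation}\label{eq:cond}
\|Y\|\le e^\lambda\ \text{ and }\ |dv/d\varphi|\le e^\lambda\quad\Longrightarrow\quad\|\Jac\bG(Y)^{-1}\|\le e^{\Os(\lambda)}.
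\end{equation}
On the part of $U_\beta$ where $|\varphi|\ge2R_\beta$, Cauchy's inequality gives $\|dY/d\varphi\|\le3e^\mu$. So \eqref{eq:cond} applies there with $\lambda=2\mu+\log^+|\varphi|$.

\subsection{One continuation step}

\begin{lemma}\label{lem:step}
Let $\omega\mapsto Y(\omega)$ be a holomorphic map from the unit disk to $\Gamma$, and let $\psi=\varphi\circ Y$. Assume that $\|Y\|\le e^\lambda$ and $|\psi'|\ge e^{-\lambda}$ on the disk, with $\lambda\ge1$. If $Y(0)$ is known and the Taylor coefficients of $\psi$ are given, then the first $K$ Taylor coefficients of $Y$ can be computed within $e^{-b}$ in $\Os(LK(K+\lambda+b))$ bit operations.
\end{lemma}
\begin{proof}
For $|\omega|\le3/4$, Cauchy's inequality gives $|dv/d\varphi|\le4e^{2\lambda}$. By \eqref{eq:cond}, the matrix $M(\omega)=\Jac\bG(Y(\omega))^{-1}$ is bounded there by $e^{\Os(\lambda)}$. So the truncations of the series $Y$ and $M$ at orders at most $2K$ have $\|\cdot\|_1\le e^{\Os(K+\lambda)}$.

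Starting from $Y(0)$ and $M(0)$, we apply $\lceil\log_2K\rceil$ times the updates
\[Y\leftarrow Y-M\cdot\big(\bG(Y)-(0,\psi)\big),\qquad M\leftarrow2M-M\cdot\Jac\bG(Y)\cdot M,\]
doubling the order of truncation each time. In exact arithmetic they produce the truncations of the true series. This computation has length $\Os(L)$ and depth $\Os(1)$, and its exact intermediate values have norm at most $e^{\Os(K+\lambda)}$. The bound on rounding errors applies.
\end{proof}

Taking $K$ and $b$ in $\Os(\lambda)$, we pass from a known point $Y(0)$ to a known point $Y(\omega)$, with $|\omega|\le1/2$, in time $\Os(L\lambda^2)$. We call this a \emph{step}. Errors do not accumulate, because each step begins by refining $Y(0)$ with Newton's iteration. All functions $\psi$ used below are exponentials or powers, and the cost of their coefficients is negligible.

\subsection{Following a ray}
A \emph{level} is a power of two $\Lambda$ with $\mu\le\Lambda\le\Delta$. A \emph{starting point} of level $\Lambda$ is
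\begin{itemize}
\item either a fold $\xi$ with $\Lambda/2\le\log|\varphi(\xi)|\le\Lambda$,
\item or a zero $\xi$ of $\varphi$ with $\|\xi\|\le e^{3\Lambda}$.
\end{itemize}
Starting points, directions and step sizes are selected from approximate values, and borderline starting points are included. The constants leave room for this.

Let $c=\varphi(\xi)$ and $\theta=1/(4\Delta)$. We follow a ray $\tau\mapsto c+\zeta e^\tau$, where $|\zeta|=1$. We first define $\zeta$ and an initial parameter $\tau_0$.

\paragraph{From a fold}
Here $\|\xi\|\le e^{2\Lambda}$. Near $\xi$, the curve is a graph over a disk of radius $e^{-\Os(\Lambda)}$ in $v$. By $\Ptwo$(c), on this disk
\[\varphi-c=\tfrac12\varphi''(v-v_\xi)^2\big(1+O(e^{\Os(\Lambda)}|v-v_\xi|)\big),\qquad|\varphi''|\ge e^{-\Os(\Lambda)},\]
where $\varphi''$ is the value of $d^2\varphi/dv^2$ at $\xi$. Take $\tau_0=-\Os(\Lambda)$ negative enough. Then the part $\tau\le\tau_0$ of the ray has exactly two lifts issuing from $\xi$. Their endpoints are obtained in time $\Os(L\Lambda)$ by Newton's iteration in $v$, started at $v_\xi\pm(2\zeta e^{\tau_0}/\varphi'')^{1/2}$.

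We choose $\zeta$ at an angle at most $\pi/3$ from $c$, and at an angle at least $\theta$ from $c'-c$ for every critical value $c'$ with $|c'-c|\ge e^{\tau_0-1}$. This is possible since there are at most $\Delta$ such values.

\paragraph{From a zero}
We use the same $\zeta$ for all zeros, at an angle at least $\theta$ from all critical values. Let $Y_i$ be a largest coordinate of $\xi$. Along any radius of the disk $|\varphi|<\eta\|\xi\|/2$, property $\Ptwo$(b) keeps $|Y_i|>\|\xi\|/2$, so no fold is met. Hence this disk lifts to $\Gamma$ through $\xi$. One step, of cost $\Os(L\Lambda^2)$, leads to the parameter $\tau_0=\log(\eta\|\xi\|/4)$. Note that $\tau_0\ge-\Os(1)$.

\begin{lemma}\label{lem:ray}
For a starting point of level $\Lambda$, each lift of the ray can be followed up to $\tau=40\Lambda$ in $\Os(L\Delta\Lambda)$ bit operations.
\end{lemma}
\begin{proof}
Let $\mathcal T$ consist of $0$, $\tau_0-1$, and the numbers $\log|c'-c|\ge\tau_0-1$, where $c'$ is a critical value. The direction $\zeta$ and approximations of these numbers are computed in time $\Os(\Delta\Lambda)$ from the leading bits of the $c'$.

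At the parameter $\tau\ge\tau_0$, set
\[\varrho=\tfrac12\max\big(\theta,\operatorname{dist}(\tau,\mathcal T)\big),\qquad\psi(\omega)=c+\zeta e^{\tau+\varrho\omega}.\]
On the unit disk, $\psi$ omits all critical values. Indeed, either $\log|\psi-c|$ avoids $\mathcal T$, or $\psi-c$ makes an angle less than $\theta$ with $\zeta$; in both cases $|\psi-c|>e^{\tau_0-1}$. So $\psi$ lifts to $\Gamma$. As $0\in\mathcal T$, we have $\varrho\le1+|\tau|$. By Lemma \ref{lem:geom}, Lemma \ref{lem:step} applies with
\[\lambda=\Os(1+|\tau|+\log^+\|\xi\|).\]
One step advances $\tau$ by $\varrho/2$. The step sizes vary geometrically, so $\Os(1)$ steps cross the interval between two consecutive points of $\mathcal T$. Also, $O(1)$ steps cross any interval of length $O(\theta)$.

Suppose that $\xi$ is a fold. Each step costs $\Os(L\Lambda^2)$. The values with $|c'|\le\theta|c|$ give points of $\mathcal T$ within $2\theta$ of $\log|c|$. The others satisfy $\log|c'|\ge\Lambda/4$, so there are at most $4\Delta/\Lambda$ of them by \eqref{eq:budget}. Hence there are $\Os(\Delta/\Lambda)$ steps.

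Suppose that $\xi$ is a zero. Then $\lambda=\Os(1+|\tau|)$, since $\tau\ge\tau_0$. The range $\tau\le1$ takes $\Os(\Delta)$ steps of cost $\Os(L)$. For $1\le k\le40\Lambda$, the interval $[k,2k]$ contains at most $\Delta/k$ of the numbers $\log|c'|$, by \eqref{eq:budget}. It takes $\Os(\Delta/k)$ steps of cost $\Os(Lk^2)$. We sum over the powers of two $k$.
\end{proof}

\subsection{Expansion at an end}

\begin{lemma}\label{lem:end}
Let $\beta$ be an end and $\Lambda$ a level with $r=r_\beta\le\Lambda$ and $R_\beta\le e^\Lambda$. Suppose that a point $Y^1\in U_\beta$ is known, with $\lambda=\log|\varphi(Y^1)|\ge30\Lambda$.
\begin{enumerate}
\item If $\lambda=O(\Lambda)$, then $r$ can be computed in $\Os(L\Lambda^2)$ bit operations.
\item Given $r$, $b\ge\lambda$ and $\nu=\Os(1)$, one can compute in $\Os(Lrb)$ bit operations a vector $\Pi$ of Laurent polynomials, with exponents between $-r$ and $\Os(r)$, such that
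\[\|\Pi(\omega)-Y(e^{-b/r}\omega)\|\le e^{-\nu b}\qquad\text{for }|\omega|=1.\]
Here $Y(u)$ is the point of $U_\beta$ with coordinate $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi(\omega)=\varphi(Y^1)e^{16\Lambda\omega}$ on the unit disk lifts to $U_\beta$ through $Y^1$. We expand this lift with $K$ and $b$ in $\Os(\Lambda)$. We then evaluate it at the points $2\pi ik/(16\Lambda)$, $1\le k\le\Lambda$, by multipoint evaluation. The value is $Y^1$ if $r$ divides $k$. Otherwise it is another point of the same fiber, at distance at least $e^{-\Os(\Lambda)}$ by \eqref{eq:cond}. This determines $r$.

For the second assertion, the coordinate $u$ is defined up to an $r$-th root of unity. So we may take any $u_1$ with $u_1^{-r}=\varphi(Y^1)$ as the coordinate of $Y^1$. By Lemma \ref{lem:geom}, $g(u)=u^rY(u)$ is holomorphic and bounded by $e^\mu$ for $|u|<e^{-\Lambda/r}$. We apply Lemma \ref{lem:step} to $Y(u_1(1+\omega/2))$, with $K=\Os(r)$. This gives the Taylor polynomial of order $K$ of $g$ at $u_1$, with $\Os(\lambda)$ bits, in time $\Os(Lr\lambda)$.

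By Cauchy's inequality on the disk of center $u_1$ and radius $\frac12e^{-\Lambda/r}$, the remainder for $|u|\le|u_1|$ is at most
\[2e^\mu\big(4e^{-(\lambda-\Lambda)/r}\big)^K\le2e^{\mu-K\lambda/(2r)}.\]
Take $K/r=\Os(1)$ large enough, and let $\lambda\le\lambda'\le2\lambda$. After a Taylor shift and a division by $u^r$, we obtain $Y$ within $e^{-\nu\lambda'}$ on the whole circle $|u|=e^{-\lambda'/r}$. We may assume that $\nu$ is large, and then a point of this circle is known, by \eqref{eq:cond}. So we can replace $\lambda$ by $\min(2\lambda,b)$ and repeat. The costs form a geometric series.
\end{proof}

\subsection{Complexity of \Ends}
Let $\Phi=e^{50\Delta}$. By \eqref{eq:budget}, all critical values and all $R_\beta$ are at most $e^\Delta$ in modulus. Let $\varepsilon=e^{-\nu_0\Delta}$, with $\nu_0=\Os(1)$ large enough.

\medskip\hrule\smallskip
\noindent$\Ends(\bH)$, first phase
\begin{enumerate}
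\item Draw $\varphi$, and approximate its zeros and its folds.
\item For each level $\Lambda$, select all folds that are starting points of level $\Lambda$. Also draw $\mu^2\Delta/\Lambda$ zeros, uniformly and independently, and select those that are starting points of level $\Lambda$.
\item For each selected point and each lift of its ray, perform the following \emph{run}.
\begin{itemize}
\item Follow the lift up to $\tau=40\Lambda$.
\item Apply the procedures of Lemma \ref{lem:end} with $b=50\Delta$, to get $r\le\Lambda$ and $\Pi$. Abort if they fail or exceed their time bounds.
\item Accept $(r,\Pi)$ if $\|\Pi\|_1\le\Phi^2$ and $\|\bG(\Pi)-(0,\Phi\omega^{-r})\|_1\le\varepsilon$.
\end{itemize}
\item Among the accepted pairs that describe the same end, keep one with the least $r$.
\end{enumerate}
\smallskip\hrule\medskip

\begin{proposition}\label{prop:phase}
With high probability, this phase returns for each end $\beta$ one pair $(r_\beta,\Pi)$, such that $\|\Pi(\omega)-Y(\Phi^{-1/r_\beta}\omega)\|\le\sqrt\varepsilon$ for $|\omega|=1$. It performs $\Os(L\Delta^2)$ bit operations.
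\end{proposition}
\begin{proof}
\emph{Every end is found.} Given $\beta$, let $\Lambda$ be the least level with $r_\beta\le\Lambda$ and $R_\beta\le e^\Lambda$. It is enough that some run of level $\Lambda$ enters $U_\beta$. Indeed, Lemma \ref{lem:end} then applies, and the run is accepted with $r=r_\beta$ if $\nu$ is large enough.

Suppose that $\log R_\beta>\Lambda/2$. Then the fold $\xi$ on the boundary of $U_\beta$ is selected. Near $\xi$, the set $\{|\varphi|>R_\beta\}$ consists of two sectors, and at least one of them lies in $U_\beta$. Since $|\varphi|$ increases along the ray, each sector contains the beginning of one lift. So one lift lies in $U_\beta$.

Otherwise $r_\beta>\Lambda/2$ or $\Lambda=\mu$, and in both cases $r_\beta\ge\Lambda/\mu$. Exactly $r_\beta$ lifts of the ray from $0$ tend to $\beta$, and they start at distinct zeros. Apply Lemma \ref{lem:geom} backwards from the point of such a lift where $|\varphi|=2e^\Lambda$. It shows that the zero has norm at most $8e^{\mu+\Lambda}\le e^{3\Lambda}$, so it is a starting point of level $\Lambda$. Each draw hits one of these zeros with probability at least $\Lambda/(\mu\Delta)$. Thus $\beta$ is missed with probability at most $e^{-\mu}$, and there are at most $\Delta$ ends.

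\emph{Accepted pairs are correct.} A run may be accepted although the hypotheses of Lemma \ref{lem:end} fail, so we use only the final test. Let $|\omega|=1$. At $\Pi(\omega)$ we have $\|\bE\|\le\varepsilon$, and in particular $|wvJ-1|\le\varepsilon$. So the Jacobian matrix of $(\bE,v)$ has an inverse of norm $e^{\Os(\Delta)}$, and there is a point of $\Gamma$ within $\varepsilon e^{\Os(\Delta)}$. At that point $|\varphi|\ge\Phi/2$, so it lies in some $U_\beta$ and \eqref{eq:cond} applies.

Hence $\Pi(\omega)$ is within $\sqrt\varepsilon$ of a point of $\Gamma$ above $\Phi\omega^{-r}$. The points of this fiber are at least $e^{-\Os(\Delta)}$ apart, with an exponent that does not depend on $\nu_0$. So this point is unique and depends continuously on $\omega$. It describes a closed loop in one $U_\beta$, which covers the circle $|\varphi|=\Phi$ exactly $r$ times. Therefore $r_\beta$ divides $r$, and the values of $\Pi$ at the $r$-th roots of unity approximate the fiber of $U_\beta$ above $\Phi$. If $r=r_\beta$, the loop is $Y(\Phi^{-1/r}\omega)$ for a suitable choice of the coordinate $u$.

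\emph{Cost.} By \eqref{eq:budget}, there are $\Os(\Delta/\Lambda)$ runs of level $\Lambda$. Each costs $\Os(L\Delta\Lambda)$, by Lemmas \ref{lem:ray} and \ref{lem:end} and the bound on rounding errors. There are $\Os(1)$ levels. For Step 4, we evaluate each accepted $\Pi$ at the $r$-th roots of unity. This gives $\Os(\Delta)$ points with $\Os(\Delta)$ bits. Equal points are recognized by sorting the values of a random real linear form, which keeps distinct points apart as in Proposition \ref{prop:solve}.
\end{proof}

The second phase extracts the output, also in time $\Os(L\Delta^2)$.

\paragraph{Limits}
Write $Y_i(u)=\sum_{k\ge-r}c_ku^k$ at an end. By Cauchy's formula, $\Pi$ gives the $c_k$ with $k\le0$ within $\sqrt\varepsilon$. In the identity $Q_i(u^{-r},Y_i(u))=0$, the terms of lowest order cancel. So the first non-zero $c_k$ is a root of a non-zero polynomial whose coefficients are among those of $Q_i$. By \eqref{eq:budget}, its modulus is at least $e^{-\Delta}$. We can therefore decide whether $Y_i$ has a pole.

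If it has none, then $Y_i(\beta)=c_0$. By Lemma \ref{lem:end} with $\Lambda=\Delta$, for every $b\ge\Delta$,
\begin{equation}\label{eq:refine}
\text{$b$ bits of $Y_i(\beta)$ can be computed in time $\Os(Lr_\beta b)$.}
\end{equation}

\paragraph{The polynomials $A_i$}
Letting $U\to\infty$, we see that the leading coefficient of $Q_i$ with respect to $U$ is proportional to
\[\prod_{Y_i(\beta)\ne\infty}(T-Y_i(\beta))^{r_\beta}.\]
Let $A_i$ be the primitive integer multiple of this product. Then $\deg A_i\le\Delta$ and $\|A_i\|_1\le e^\Delta$. All partial products have norm at most $(2e)^\Delta$. We compute the roots with $\Os(\Delta)$ bits, multiply the factors along a balanced tree, and recover the rational coefficients by continued fractions.

\paragraph{Real half-branches}
They correspond to the real points above $\pm\Phi$. We approximate both fibers by evaluating each $\Pi$ at the $2r$-th roots of unity. By the separation of the fibers, a point is real if and only if its approximation is close to its conjugate. At these points, $J$ and $d\varphi/dv$ have modulus at least $e^{-\Os(\Delta)}$, so their signs can be computed. Finally, $v$ increases towards infinity if and only if $\varphi\cdot d\varphi/dv>0$.

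\subsection{Complexity of \Compare}
Two distinct limits are only guaranteed to differ within about $\Delta^2$ bits, and we cannot afford this precision at all ends. The following lemma shows that it is needed at few of them.

\begin{lemma}\label{lem:sep}
Let $A\in\Z[T]$ have degree $d\le\Delta$ and $\|A\|_1\le e^\Delta$. Let $\alpha$ be a root of multiplicity $m$. Let $m'$ be the number of other roots within $2^{-b}$ of $\alpha$, counted with multiplicity, where $b\ge0$. Then $mm'b\le4\Delta^2$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ denote the Mahler measure. Let $g$ be the primitive minimal polynomial of $\alpha$, of degree $k$. Since $g^m$ divides $A$, we have $k\le\Delta/m$ and $\mathcal M(g)\le e^{\Delta/m}$. The integer polynomial $S=A^{(m)}/m!$ has degree $d-m$ and $\|S\|_1\le(2e)^\Delta$. Writing $S(\alpha)$ as a product over the other roots of $A$ gives
\[0<|S(\alpha)|\le2^{-m'b}(2e)^\Delta\max(1,|\alpha|)^{d-m}.\]
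The resultant of $g$ and $S$ is a non-zero integer. Hence $1\le2^{-m'b}(2e)^{\Delta k}\mathcal M(g)^{d-m}$, and $mm'b\log2\le(2+\log2)\Delta^2$.
\end{proof}

Let $\alpha=Y_i(\gamma)$. The routine \Compare{} maintains a set $\mathcal S$ of ends, with weight $\operatorname{wt}(\mathcal S)=\sum_{\beta\in\mathcal S}r_\beta$. Initially $\mathcal S$ contains all ends where $Y_i$ is finite. For $b=\Delta,2\Delta,4\Delta,\dots$, it does the following.
\begin{itemize}
\item Approximate $\alpha$ and the $Y_i(\beta)$, $\beta\in\mathcal S$, within $2^{-b}/8$.
\item Remove the ends whose approximation is farther than $\frac34\,2^{-b}$ from that of $\alpha$.
\item Stop if $b\operatorname{wt}(\mathcal S)>8\Delta^2$.
\end{itemize}
A removed limit is farther than $2^{-b}/2$ from $\alpha$, and if it is real we know on which side it lies. The remaining ones are within $2^{-b}$ of $\alpha$. If one of them differs from $\alpha$, then $\operatorname{wt}(\mathcal S)\le m+m'\le2mm'$, and Lemma \ref{lem:sep} shows that the loop does not stop.

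So on exit $\mathcal S$ is exactly the set of ends with limit $\alpha$. The interval of radius $2^{-b}/4$ around the real part of the last approximation isolates $\alpha$. Since $\mathcal S$ is never empty, there are $\Os(1)$ rounds. At the start of each round we have $b\operatorname{wt}(\mathcal S)\le16\Delta^2$, so it costs $\Os(L\Delta^2)$ by \eqref{eq:refine}. This completes the proof of Theorem \ref{thm:ends}.

\subsection{Complexity of the Algorithm}\label{sec:total}
We can now prove Theorem \ref{thm:main}. The system \eqref{eq:H} has size $(\Os(L),\Os(1))$, and its last three equations have degree $\Os(1)$.

In its first form, the other $n+1$ equations have total degree at most $2D-1$. With a single block of variables, $B=\Os((2D-1)^n)$.

In its second form, we use the blocks $(x,v)$ and $(\ell_0,\dots,\ell_s,z,t,y)$, of sizes $n+2$ and $s+4$. The other equations contribute
\[(D\vartheta_1+\vartheta_2)^{s+1}\big((D-1)\vartheta_1+\vartheta_2\big)^{n+1}.\]
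Only the terms with $\vartheta_2^j$, $s\le j\le s+4$, survive. Each has a coefficient at most
\[\binom{n+s+2}{j}\Big(\frac D{D-1}\Big)^{s+1}(D-1)^{n+2}=\Os\Big(\binom{n+s}sD^s(D-1)^{n-s}\Big).\]
In both cases $B=\Os(\delta)$.

There are at most $2\Delta$ half-branches. Each pass in Step 3 of \Optimize{} removes a quarter of $S$ with probability at least $1/2$. So, with high probability, there are $\Os(1)$ calls to \Compare. By Theorem \ref{thm:ends}, the total cost is $\Os(L\delta^2)$, and we stop the computation if unlucky random choices make it exceed this bound. Correctness follows from Propositions \ref{prop:chi} and \ref{prop:reach}.

\section{Size of the output}\label{sec:lower}
An exact representation may use any multiple of the minimal polynomial. The following lemma covers all of them.

\begin{lemma}\label{lem:size}
Let $\alpha$ be an algebraic integer of degree $k$, and let $p>k^2$ be prime. If a non-zero $A=\sum a_jT^j\in\Q[T]$ vanishes at $p+p^2\alpha$, then its list of coefficients has at least $k^2/4$ bits.
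\end{lemma}
\begin{proof}
This is clear if $\deg A\ge p$, so assume that $\deg A<p$. The minimal polynomial of $1+p\alpha$ divides $A(pT)$ and reduces to $(T-1)^k$ modulo $p$. Let $e_0$ be the least $p$-adic valuation of a coefficient of $A(pT)$. The reduction of $p^{-e_0}A(pT)$ is non-zero and divisible by $(T-1)^k$.

This reduction has at least $k+1$ non-zero terms. Otherwise, applying $(T\frac d{dT})^l$ at $T=1$ for $0\le l<k$ would give a singular Vandermonde matrix with distinct nodes. The corresponding $a_j$ have the pairwise distinct valuations $e_0-j$, whose absolute values add up to at least $k^2/4$.
\end{proof}

We can replace $f$ by $p+p^2f$, with $k^2<p\le2k^2$. To prove Theorem \ref{thm:lower}, it is thus enough to find instances whose infimum is an algebraic integer of large degree $k$.

\paragraph{Assertion 1}
Let $q_1,\dots,q_n$ be the first $n$ primes, and let $f=\sum_i(X_i^D-Dq_iX_i)$. Then
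\[f^\star=-(D-1)\sum_iq_i\cdot q_i^{1/(D-1)}.\]
These radicals generate a field of degree $(D-1)^n$ \cite{Bes}. Any other embedding of this field multiplies some radical by a non-trivial root of unity, so it changes the real part of $f^\star$. Hence $f^\star$ has degree $(D-1)^n$.

\paragraph{Assertion 2}
We add up independent copies of a fixed generic problem. By the binomial formula, we can fix $m$ and $l\le m$ such that
\[d=\binom mlD^l(D-1)^{m-l}\ge\frac{(2D-1)^m}{m+1}>(2D-1-\varepsilon)^m.\]
A generic instance of degree $D$ with $m$ variables and $l$ constraints has $d$ complex critical points \cite{NR}. Its critical values are distinct, because their gradients with respect to the linear coefficients of $f$ are the critical points themselves.

The Lagrange equations can be solved for these linear coefficients and for the constant terms of the constraints. So they define an irreducible variety in the space of coefficients, points and multipliers. Hence the critical values of the instance with coefficient vector $I$ are the roots of an absolutely irreducible polynomial $\Psi(I,T)$ of degree $d$ in $T$. Let $G$ be its Galois group over $\overline\Q(I)$, which is transitive. Let $K$ be a number field such that $G$ is also its group over $K(I)$.

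Since $D$ is even, there is a non-empty open cone of real instances in which the leading form of $f$ is positive definite and the constraints have a regular real zero. For $I$ in this cone and outside a fixed hypersurface, the infimum is a root of $\Psi(I,T)$.

We use Chebotarev's theorem over finite fields \cite{FJ}. For all but finitely many primes of degree one of $K$, each conjugacy class of $G$ is the Frobenius class of some $I$ modulo that prime, outside the hypersurface. Let $j=\lfloor n/m\rfloor$. Assign one such prime, of size $n^{O(1)}$, to each pair formed by an index $i\le j$ and a class. By Chinese remaindering, we choose integer instances $I_1,\dots,I_j$ in the cone, of height $n^{O(1)}$, so that this prime has the given class for $I_i$ and the trivial class for the others.

The Galois group over $K$ of $\prod_i\Psi(I_i,T)$ is a subgroup of $G^j$. Its intersection with each factor meets every conjugacy class of $G$, so it is the whole factor by Jordan's lemma. The group is therefore $G^j$.

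Place the $j$ instances on disjoint sets of variables, and minimize a combination of their objectives with positive integer weights. Weights of height $n^{O(1)}$ can be chosen so that the $d^j$ combinations of critical values are distinct algebraic integers. These are all conjugate, so the infimum has degree $d^j$. Lemma \ref{lem:size} completes the proof of Theorem \ref{thm:lower}.

\end{document}
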